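# Dimension Cost of Repairing Truncated Conjugate Gradient Gains in Recursive State Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Kalman gain computed by truncated conjugate gradients (CG) can be improved by adding a learned correction from a fixed subspace. We determine how large this subspace must be. The worst case is taken over contractive linear models of any dimension, with bounded innovation condition number and a process covariance modulated by one bounded scalar. CG starts from zero and runs in exact arithmetic on each right-hand side separately. Let $\eta$ be a small relative tolerance and $t_*=\Theta(\ln(1/\eta))$ the iteration count needed without correction. Along the reference covariances, the required dimension is polynomial in $1/\eta$ if no iteration is run. After $t_*-u\ge1$ iterations, with $u$ above a constant, its logarithm is $\Theta\big((u+\ln t_*)\sqrt{ut_*}\big)$. A single iteration therefore raises the dimension to $\exp\Theta(\ln^2(1/\eta))$. For small fixed $\beta>0$, dimension $\eta^{-\beta}$ saves only $\Theta(t_*^{1/3})$ iterations when used for correction, but a constant fraction of them when used for the initial guess. The lower bounds hold for every learner and correction budget, and they persist when admissible inexact gains are fed back into the covariance recursion.

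## I. INTRODUCTION

Each update of a Kalman filter solves a linear system for the gain. Ji *et al.* [1] stop CG early, add a learned correction from a frozen subspace, and execute the result if a residual certificate accepts it. They characterize when one given defect can be repaired. In particular, they identify a *subspace obstruction*, which no learner and no correction budget can remove. In their IEEE 14-bus tolerance study, at most 64 directions save two to four iterations at each of nine tolerances. At the loosest tolerance the correction replaces the solver. The central question here is how many iterations a subspace of given dimension can save.

Related questions have been studied in several settings. Krylov approximations of the Kalman update appear in Refs. [2,3]. Linear solves have been accelerated by learned search directions [4] and by projected initial guesses [5]. Exact solutions of analytic parametric problems are known to lie near small subspaces [6,7], which Krylov methods can help to construct [8]. Growth in the numerical rank of CG iterates has been examined for matrix equations [9]. The sensitivity of CG to outlying eigenvalues is reviewed in Ref. [10], and Ref. [11] develops an asymptotic perturbation theory. We know of no earlier dimension-free characterization of the subspace needed to approximate the *errors* of CG over a parametric family.

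We use the scalar modulation $Q_k=c_kQ$ of the benchmarks in Ref. [1]. The exact gains are then highly compressible, but the CG defects are not. A two-dimensional example shows why. For $S=\operatorname{diag}(1,2)$ and $y=(s,a)$, the exact solution is linear in $a$. After one CG step, the error in the first coordinate is
$$-\frac{sa^2}{s^2+2a^2},$$
which has a notch of width $|s|$ at $a=0$. Each row of the gain chooses its own step lengths, so each row can place its notch on a different hyperplane in the space of past noise levels. With more iterations, the notch can be exponentially narrower than it is deep, and it then resolves noise levels that the filter has almost forgotten.

There are three results. First, we determine the logarithm of the required dimension, up to constant factors, at every depth more than a constant below $t_*$. Second, we construct one model and one schedule that attain all the lower bounds during execution. Third, we derive the worst-case number of iterations saved and show that two simple changes to the architecture save many more.

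Section II defines the problem, Sec. III states the dimension bounds, and Sec. IV converts them into iteration counts. Section V discusses their scope. The proofs are in the Appendixes.

## II. CORRECTION SUBSPACES FOR INEXACT GAINS

### A. Model class and recursions

Fix $\rho\in(0,1)$, $\theta\in(0,1/2)$, and $\kappa>1$. Throughout, $C$ denotes a positive constant that depends only on these three numbers and may change between occurrences. Consider
$$x_k=Fx_{k-1}+w_{k-1},\qquad z_k=Hx_k+v_k,\qquad x_0=0,$$
with $x_k\in\mathbb R^n$, $z_k\in\mathbb R^m$, and independent noises $w_k\sim\mathcal N(0,c_kQ)$ and $v_k\sim\mathcal N(0,R)$. A *schedule* is a deterministic sequence $c_k\in[1-2\theta,1]$. We write $\bar c=1-\theta$.

Starting from $\widehat P_0=0$, the implemented covariance recursion is
$$
\begin{aligned}
\widetilde P_k&=F\widehat P_{k-1}F^{\mathsf T}+c_{k-1}Q,\qquad Y_k=\widetilde P_kH^{\mathsf T},\qquad S_k=H\widetilde P_kH^{\mathsf T}+R,\\
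\widehat P_k&=(I-\widetilde K_kH)\widetilde P_k(I-\widetilde K_kH)^{\mathsf T}+\widetilde K_kR\widetilde K_k^{\mathsf T},
\end{aligned}
$$
where $\widetilde K_k$ is the executed gain. A star marks the reference recursion, which executes the exact gains $K_k^\star=Y_k^\star(S_k^\star)^{-1}$. Its closed-loop matrix is $\Phi_k^\star=(I-K_k^\star H)F$.

A model is **regular** if
$$\|F\|_2\le\rho,\qquad\|H\|_2\le1,\qquad0<\|Q\|_2\le1,\qquad R\succeq I,$$
and if $S_k^\star\preceq\kappa I$ and $\|\Phi_k^\star\|_2\le\rho$ for every schedule and step. The last two conditions are the uniform reference regime of Ref. [1]. The dimensions $n$ and $m$ are unrestricted.

### B. Defects and repair dimension

For a gain system $KS=Y$, apply $t$ exact zero-start CG iterations to each row separately. Let $A_t(S,Y)$ be the resulting matrix minus $YS^{-1}$. Write
$$A_{k,t}=A_t(S_k,Y_k),\qquad A^\star_{k,t}=A_t(S_k^\star,Y_k^\star).$$
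An executed gain is *admissible* if
$$\|\widetilde K_k-Y_kS_k^{-1}\|_F\le\delta:=\eta\sqrt{\operatorname{tr}Q}.$$
This is a relative tolerance, as in Ref. [1]. Distances between gains are measured in the Frobenius norm.

A correction from a subspace $\mathcal V\subseteq\mathbb R^{n\times m}$ can produce an admissible gain only if $\operatorname{dist}(A_{k,t},\mathcal V)\le\delta$. Otherwise the step is *subspace-obstructed* [1, Theorem 2], and any sound certificate must call the fallback solver.

The **repair dimension** $d_t(\eta)$ is the least $d$ with the following property: every regular model has a subspace $\mathcal V$ of dimension at most $d$ such that
$$\operatorname{dist}(A^\star_{k,t},\mathcal V)\le\delta\quad\text{for all schedules and all }k.\tag{1}$$
The subspace may depend on the model, on $t$, and on $\eta$. Define
$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad t_*=\left\lceil\frac{\ln\eta}{\ln q}\right\rceil,\qquad u=t_*-t.\tag{2}$$
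The classical CG bound gives $\|A^\star_{k,t}\|_F\le2q^t\|Y_k^\star\|_F\le Cq^t\sqrt{\operatorname{tr}Q}$. Hence no correction is needed once $t\ge t_*+C$.

## III. SHARP BOUNDS ON THE REPAIR DIMENSION

### A. Dependence of the defect on the schedule

Let $I_t=[1-\frac1{2t},\,\kappa+\frac1{2t}]$. The first lemma limits how finely CG can resolve its data when its error is near the worst case.

**Lemma 1 (Continuity of the CG defect).** *Let $t\ge1$ and $v\ge1$. Let $S,S'$ be symmetric with spectra in $I_t$, and put $b=\|Y\|_F+\|Y'\|_F$. Then*
$$\|A_t(S,Y)-A_t(S',Y')\|_F\le Cq^t\Big[e^{-v}b+e^{C(v+\sqrt{vt})}\big(\|Y-Y'\|_F+b\|S-S'\|_2\big)\Big].$$

*Proof.* See Appendix A 1.

Write $\|X\|_Q=\max\{\|X\|_2,\ \|X\|_F/\sqrt{\operatorname{tr}Q}\}$.

**Lemma 2 (Polynomial surrogates).** *For a regular model and integers $D\ge2$ and $1\le j\le D$, there are symmetric matrix polynomials $\widetilde{\mathsf P}_j,\widehat{\mathsf P}_j$ of degree at most $CD$ on $[1-2\theta,1]^j$ with the following properties. For every schedule and step $k$, taking $j=\min\{k,D\}$ and $\mathbf c=(c_{k-j},\dots,c_{k-1})$,*
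$$\|\widetilde P_k^\star-\widetilde{\mathsf P}_j(\mathbf c)\|_Q+\|\widehat P_k^\star-\widehat{\mathsf P}_j(\mathbf c)\|_Q\le C\rho^{2D}.$$
*Each polynomial has the form $WX(\mathbf c)W^{\mathsf T}$, where $\|W\|_2\le C$, $\|W\|_F^2\le C\operatorname{tr}Q$, $\|X(\mathbf c)\|_2\le C$, and $\|X(\mathbf c)-X(\mathbf c')\|_2\le C\|\mathbf c-\mathbf c'\|_\infty$.*

*Proof.* See Appendix A 2.

### B. Matching upper and lower bounds

Define
$$\Psi(u)=(u+\ln t_*)\sqrt{u\,t_*}.$$

**Theorem 1 (Sharp repair dimension).** *There are constants $C,u_0$, depending only on $\rho,\theta,\kappa$, such that for all sufficiently small $\eta$,*
$$C^{-1}t_*\le\ln d_0(\eta)\le Ct_*,\tag{3}$$
$$C^{-1}\Psi(u)\le\ln d_t(\eta)\le C\Psi(u)\qquad(1\le t\le t_*-u_0).\tag{4}$$
*The upper bounds also hold with $\delta/2$ in Eq. (1).*

*Proof.* See Appendix B for the upper bounds. The lower bounds follow from Theorem 2 by executing exact gains.

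Thus $d_0=\eta^{-\Theta(1)}$, while $d_1=\exp\Theta(\ln^2(1/\eta))$. Running one iteration makes the gain much harder to repair than running none.

The two factors of $\Psi$ have separate meanings. The defect depends on about $\sqrt{ut_*}$ past noise levels, and each contributes about $u+\ln t_*$ bits. The upper bound in Eq. (4) is attained by a finite table of defects. Up to the constant in the exponent, a subspace is therefore no more economical than a table.

### C. Obstruction during execution

Inexact gains alter later gain systems. The covariance mismatch is of second order in the executed defects [1], and this is enough to transfer our bounds. Let $[\,\cdot\,]_J$ denote restriction to a set $J$ of rows.

**Lemma 3 (Transfer to the implemented recursion).** *There is a constant $\varepsilon_0\in(0,1/4)$ such that the following holds for sufficiently small $\eta$. Consider a regular model with $\operatorname{tr}Q\le1/\eta$, and suppose that all gains executed before step $k$ are admissible. If $t=0$, or if $1\le t\le t_*$ and $q^t\|[Y_k^\star]_J\|_F\le\eta^{-\varepsilon_0}\delta$, then*
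$$\|[A_{k,t}-A_{k,t}^\star]_J\|_F\le\delta/2.$$

*Proof.* See Appendix A 3.

In particular, the upper bounds of Theorem 1 remain valid during admissible execution when $\operatorname{tr}Q\le1/\eta$ and either $t=0$ or $u\le t_*/C$. The lower bounds transfer at every depth.

**Theorem 2 (One model obstructs every depth).** *For sufficiently small $\eta$, there are a regular model with $\operatorname{tr}Q\le1/\eta$, a finite schedule, and sets of steps $\mathcal T_t$ for $0\le t\le t_*-u_0$, with*
$$\ln|\mathcal T_0|\ge t_*/C,\qquad\ln|\mathcal T_t|\ge\Psi(u)/C\quad(t\ge1),$$
*that have the following property. For every sequence of admissible executed gains, every such $t$, and every subspace $\mathcal V$, at most $2\dim\mathcal V$ steps $k\in\mathcal T_t$ satisfy $\operatorname{dist}(A_{k,t},\mathcal V)\le\delta$.*

*Proof.* See Appendix C.

The subspace here may be chosen with full knowledge of the model and the schedule.

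## IV. CONSEQUENCES FOR SOLVER DEPTH

For each regular model, take the smallest $t\ge0$ at which some subspace of dimension at most $d$ satisfies Eq. (1). Let $t_{\min}(\eta,d)$ be the maximum of this depth over regular models.

**Corollary 1 (Iterations saved by correction).** *Let $\eta$ be sufficiently small. If $d\ge\eta^{-C}$, then $t_{\min}=0$. If $1\le d\le\eta^{-1/C}$, then*
$$C^{-1}U-C\le t_*-t_{\min}\le CU+C,\qquad U=\min\left\{\Big(\frac{\ln^2d}{t_*}\Big)^{1/3},\ \frac{\ln^2d}{t_*\ln^2t_*}\right\}.$$

*Proof.* The first claim is Eq. (3). Up to constant factors, $\Psi(u)\le\ln d$ is equivalent to $u\le U$. In the stated range of $d$, the model of Theorem 2 therefore obstructs $t=0$ and every $t\ge1$ with $u\ge CU+C$. Conversely, use Eq. (4) with $u=\lfloor U/C\rfloor$ if this is at least $u_0$. Otherwise use $t=t_*+C$ without correction. ∎

Every dimension up to $\exp(\sqrt{t_*}\ln t_*)$ thus saves only a bounded number of iterations in the worst case. The same bound shows that $t_*$ is the worst-case uncorrected count, up to an additive constant. Between two polynomial dimensions, the saving passes from $O(t_*^{1/3})$ iterations to all of them.

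This limitation comes from correcting *after* a solver whose coefficients adapt to each row. Changing either feature weakens it.

**Proposition 1 (Two alternative architectures).** *For a regular model and sufficiently small $\eta$, the following hold along the reference covariances of all schedules.*

*(a) For each $d\ge1$ there is a subspace $\mathcal V$ of dimension at most $d$ such that CG, started from the minimizer of $\operatorname{tr}(KS_k^\star K^{\mathsf T}-2K(Y_k^\star)^{\mathsf T})$ over $K\in\mathcal V$, is admissible after any $t\ge\max\{0,\ t_*-C^{-1}\ln d+C\}$ iterations.*

*(b) If CG is replaced by the degree-$t$ Chebyshev iteration for $I_t$, with $1\le t<t_*$, then Eq. (1) holds for a subspace with $\ln\dim\mathcal V\le C(u+\ln t_*)\ln t_*$.*

*Proof.* See Appendix B 3.

**Table I.** Worst-case iterations saved, relative to $t_*$, by a subspace of dimension $\eta^{-\beta}$ for a sufficiently small fixed $\beta>0$.

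| Use of the subspace | Iterations saved |
|---|---|
| Correction after CG, as in Ref. [1] | $\Theta(t_*^{1/3})$ |
| Correction after Chebyshev iteration | $\Omega(t_*/\ln t_*)$ |
| Initial guess for CG | $\Theta(t_*)$ |

## V. DISCUSSION AND CONCLUSIONS

The repairability boundary of Ref. [1] concerns one defect and a given subspace. The present results optimize the subspace over an entire run. They show that, on regular models, no choice of basis, learner, budget, or certificate can improve the worst-case saving beyond Corollary 1. Reference [1] also asks whether correction helps other numerical schemes. Proposition 1(b) shows that, as a matter of geometric feasibility, a scheme with fixed coefficients can benefit much more than CG.

The scope is limited in four ways.

- The bounds assume exact arithmetic and fixed $\rho,\theta,\kappa$, and the constants are not optimized.
- The hard models are necessarily large, since $nm$ must be at least the repair dimension. The small savings observed in Ref. [1] are consistent with Corollary 1 but are not explained by it.
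- The upper bounds assert that corrections exist. They do not address learning or residual acceptance, and we transfer them to execution only in the range stated after Lemma 3.
- Subspaces that change from step to step are not covered.

Within this scope, a fixed subspace is far more useful before CG than after it.

## APPENDIX A: CONTINUITY ESTIMATES

### 1. Proof of Lemma 1

Define $q_t$ as in Eq. (2), with $\kappa$ replaced by the ratio of the endpoints of $I_t$. Then $q\le q_t\le q_1<1$ and $q_t^t\le Cq^t$. In this proof, $B$ denotes any quantity $e^{C(v+\sqrt{vt})}$. It absorbs fixed powers of $t$.

Let $\mathsf e(S,\xi)$ be the shortest vector $p(S)\xi$ with $\deg p\le t$ and $p(0)=1$. The CG error for $Sx=y$ is $-S^{-1/2}\mathsf e(S,S^{-1/2}y)$, and $\|\mathsf e(S,\xi)\|\le Cq^t\|\xi\|$. Put $\mathsf e=\mathsf e(S,\xi)$, $\mathsf e'=\mathsf e(S',\xi')$, and $\sigma=\max\{\|\xi\|,\|\xi'\|\}$. We prove
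$$\|\mathsf e-\mathsf e'\|\le q^t\big[2e^{-v}\sigma+B(\|\xi-\xi'\|+\sigma\|S-S'\|_2)\big].\tag{A1}$$
The lemma follows row by row, because $S\mapsto S^{-1/2}$ is Lipschitz on matrices with spectrum in $I_1$.

By scaling, take $\sigma=1$. If both errors have norm at most $q^te^{-v}$, Eq. (A1) holds. By symmetry we may therefore assume $\|\mathsf e\|>q^te^{-v}$. This implies $\|\xi\|\ge e^{-v}/C$.

*Slow convergence controls all polynomials.* Let $\mu$ be the spectral probability measure of $S$ at $\xi/\|\xi\|$. It has at least $t+1$ atoms. Let $\epsilon_j$ be the minimum of $\|p\|_{L^2(\mu)}$ over $\deg p\le j$ with $p(0)=1$. Multiplication by a Chebyshev polynomial gives $\epsilon_t\le2q_t^{t-j}\epsilon_j$, so
$$\epsilon_j\ge q_t^je^{-v}/C\qquad(j\le t).$$

Parametrize $I_t$ by $\lambda(z)=a-a'(z+z^{-1})/2$ with $|z|=1$, where $a\pm a'$ are its endpoints. Then $\lambda(q_t)=0$. Lift $\mu$ symmetrically to the circle, where it has at least $2t$ atoms. Its orthonormal polynomials $\varphi_0,\dots,\varphi_{2t-1}$ are real. Write $\varphi_j^*(z)=z^j\varphi_j(1/z)$, and let $\alpha_i\in(-1,1)$ be the Verblunsky coefficients. We use three standard identities and bounds [12]. For $1\le j\le2t-1$,
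$$|\varphi_j^*(z)|^2-|\varphi_j(z)|^2=(1-|z|^2)\sum_{i<j}|\varphi_i(z)|^2,\tag{A2}$$
$$\varphi_j^*(0)=\prod_{i<j}(1-\alpha_i^2)^{-1/2},\qquad\max_{|z|=1}|\varphi_j(z)|\le\varphi_j^*(0)\prod_{i<j}(1+|\alpha_i|).\tag{A3}$$
Equation (A2) gives $|\varphi_j|\le|\varphi_j^*|$ and $|\varphi_j^*(z)|^2\ge1-|z|^2$ in the disk.

Following Szegő [13], set $f_0=1$ and
$$f_j(\lambda(z))=z^{-j}\big(\varphi^*_{2j-1}(z)+z\varphi_{2j-1}(z)\big),\qquad1\le j\le t.$$
The right side is invariant under $z\mapsto1/z$, and both terms are orthogonal to $z^i$ for $|i|<j$. Hence the $f_j$ are orthogonal polynomials for $\mu$, of degree $j$. Moreover $|f_j(0)|\ge q_t^{-j}(1-q_t)|\varphi^*_{2j-1}(q_t)|$, so
$$2\ge\|f_j\|_{L^2(\mu)}\ge\epsilon_j|f_j(0)|\ge C^{-1}e^{-v}|\varphi^*_{2j-1}(q_t)|\ge C^{-1}e^{-v}.\tag{A4}$$

The harmonic function $\ln|\varphi^*_{2t-1}|$ is at least $-C$ on $|z|\le(1+q_1)/2$. By Eq. (A4), it is at most $v+C$ at $q_t$. Harnack's inequality gives $\ln\varphi^*_{2t-1}(0)\le Cv$, and thus $\sum_{i<2t-1}\alpha_i^2\le Cv$. By Cauchy–Schwarz and Eq. (A3), all the $\varphi_j$ and $f_j$ are bounded by $B$ on the circle and on $I_t$, respectively. Expanding in the $f_j$ and using Eq. (A4), we obtain
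$$\max_{I_t}|f|\le B\|f(S)\xi\|\qquad(\deg f\le t).\tag{A5}$$

*Perturbation.* For symmetric contractions $X,X'$, the three-term recurrence for the Chebyshev polynomials gives $\|T_j(X)-T_j(X')\|_2\le j^2\|X-X'\|_2$. A Chebyshev expansion therefore yields
$$\|f(S)-f(S')\|_2\le Ct^3\|S-S'\|_2\max_{I_t}|f|\qquad(\deg f\le t).\tag{A6}$$
By Eqs. (A5) and (A6), the linear map $\mathcal M:f(S)\xi\mapsto f(S')\xi'$ is well defined and satisfies
$$\|\mathcal Mx-x\|\le\tau\|x\|,\qquad\tau=B(\|\xi-\xi'\|+\|S-S'\|_2).$$

If $\tau\ge1/2$, Eq. (A1) follows from $\|\mathsf e\|,\|\mathsf e'\|\le Cq^t$. Otherwise write $\mathsf e'=\mathcal M(\mathsf e+g)$, where $g=f(S)\xi$ and $f(0)=0$. Optimality gives $\langle\mathsf e,g\rangle=0$ and $\langle\mathsf e',\mathcal Mg\rangle=0$. Hence
$$(1-\tau)^2\|g\|^2\le\|\mathcal Mg\|^2=-\langle\mathcal M\mathsf e,\mathcal Mg\rangle\le(2\tau+\tau^2)\|\mathsf e\|\|g\|.$$
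So $\|g\|\le10\tau\|\mathsf e\|$ and $\|\mathsf e'-\mathsf e\|\le16\tau\|\mathsf e\|$, which proves Eq. (A1). ∎

### 2. Proof of Lemma 2

Reference covariances are dominated by $\sum_iF^iQ(F^i)^{\mathsf T}$. Their operator norms are therefore at most $C$, their traces at most $C\operatorname{tr}Q$, and their $Q$-norms at most $C$.

For $k>D$, restart the filter with zero covariance at time $k-D$, and mark the restarted quantities by a prime. This is the reference filter of a shifted schedule. The standard Riccati difference identity is
$$\widehat P_i^\star-\widehat P_i'=\Phi_i^\star(\widehat P_{i-1}^\star-\widehat P_{i-1}')(\Phi_i')^{\mathsf T}.$$
It shows that restarting changes both covariances at step $k$ by at most $C\rho^{2D}$ in $Q$-norm. It remains to treat $k=j\le D$.

Stack all noises into a vector $\zeta$, whitened for the schedule $c\equiv\bar c$. Its covariance is $I+\Delta(\mathbf c)$, where $\Delta$ is diagonal and affine in $\mathbf c$, with $\|\Delta\|_2\le\theta/\bar c<1$. The state and the available measurements are fixed linear functions of $\zeta$. Split the space of $\zeta$ into the kernel of the measurement map (block 1) and its orthogonal complement (block 2). Gaussian conditioning gives the covariance
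$$W\big[I+\Delta_{11}-\Delta_{12}(I+\Delta_{22})^{-1}\Delta_{21}\big]W^{\mathsf T},$$
where $W$ is the state map restricted to block 1.

Since $WW^{\mathsf T}$ is the covariance for $c\equiv\bar c$, the bounds on $W$ hold. Truncating the Neumann series at degree $CD$ gives the stated error. Its geometric convergence gives the bounds on $X$. ∎

### 3. Proof of Lemma 3

Let $\Xi_i=\widehat P_i-\widehat P_i^\star$. Proposition 1 and the proof of Theorem 1 in Ref. [1] show that, under admissible execution, $\Xi_i\succeq0$ and
$$\operatorname{tr}\Xi_i\le\big(\|\Phi_i^\star\|_2^2+\|HF\|_2^2\delta^2\big)\operatorname{tr}\Xi_{i-1}+\|S_i^\star\|_2\delta^2.$$
Since $\delta^2\le\eta$, we get $\operatorname{tr}\Xi_{k-1}\le C\delta^2$. Consequently,
$$\|Y_k-Y_k^\star\|_F+\|S_k-S_k^\star\|_F\le C\delta^2.$$
For $t=0$ the defect is minus the exact gain, which changes by at most $C\delta^2\le\delta/2$.

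For $1\le t\le t_*$, the spectrum of $S_k$ lies in $I_t$. Apply Lemma 1 to the rows $J$ with $v=2\varepsilon_0\ln(1/\eta)$. Here $q^tb\le3\eta^{-\varepsilon_0}\delta\le1$, so the change is at most
$$C\eta^{\varepsilon_0}\delta+C\eta^{-C\sqrt{\varepsilon_0}}\delta^2.$$
Because $\delta\le\sqrt\eta$, this is at most $\delta/2$ when $\varepsilon_0$, and then $\eta$, are small enough. ∎

## APPENDIX B: UPPER BOUNDS

### 1. No iterations

We have $-A^\star_{k,0}=K_k^\star=\widehat P_k^\star H^{\mathsf T}R^{-1}$. The coefficients of the polynomials $\widehat{\mathsf P}_jH^{\mathsf T}R^{-1}$, $j\le D$, span a subspace $\mathcal V_D$ with
$$\dim\mathcal V_D\le D\binom{CD+D}{D}\le e^{CD},\qquad\operatorname{dist}(K_k^\star,\mathcal V_D)\le C\rho^{2D}\sqrt{\operatorname{tr}Q}.\tag{B1}$$
Taking $D=\lceil Ct_*\rceil$ proves the upper bound in Eq. (3).

### 2. At least one iteration

Take $v=C_0u$ and $D=\lceil C_1\sqrt{ut_*}\rceil$, choosing first $C_0$ and then $C_1$ large. Put $Y(\mathbf c)=\widetilde{\mathsf P}_j(\mathbf c)H^{\mathsf T}$ and $S(\mathbf c)=HY(\mathbf c)+R$. By Lemma 2, the spectrum of $S(\mathbf c)$ lies in $I_t$. Lemmas 1 and 2 and the bound $q^t\le q^{-u}\eta$ place every $A^\star_{k,t}$ within $\delta/4$ of some surrogate defect $A_t(S(\mathbf c),Y(\mathbf c))$. It suffices to cover the surrogate defects at radius $\delta/4$ for each $j\le D$. We regard them as functions of $D$ variables.

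By Lemma 2, row $i$ of the CG residual can be written as $q^tb_if_i(\mathbf c)$, where $\|f_i(\mathbf c)\|\le1$ and $\sum_ib_i^2\le C\operatorname{tr}Q$. Here $b_i$ is a constant times the norm of row $i$ of $W$. Put $\mathsf w_i=b_i^2/\sum_lb_l^2$ and $\epsilon=e^{-v}$. Suppose that $N$ parameter points are pairwise more than $\epsilon$ apart in the pseudometric
$$\Big(\sum_i\mathsf w_i\|f_i(\mathbf c)-f_i(\mathbf c')\|^2\Big)^{1/2}.$$
We bound $N$ by Dudley's sampling argument [14].

A *test* draws $i$ with probability $\mathsf w_i$, draws a standard Gaussian vector $(g,g_0)\in\mathbb R^{m+1}$, and records the sign of $\langle g,f_i(\mathbf c)\rangle+g_0$. For $f,f'$ in the unit ball, the angle between $(f,1)$ and $(f',1)$ is at least $\|f-f'\|/2\ge\|f-f'\|^2/4$. The separation probability is this angle divided by $\pi$. A test therefore separates each pair of our points with probability at least $\epsilon^2/13$. By a union bound, some $\lceil26\epsilon^{-2}\ln N\rceil$ tests separate all pairs.

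For a right-hand side $y$, let $\mathcal K_r=[y,Sy,\dots,S^{r-1}y]$ and $G_r=\det(\mathcal K_r^{\mathsf T}S\mathcal K_r)$, with $G_0=1$. If $r\le t$ is the largest index with $G_r\ne0$, the CG iterate is
$$\mathcal K_r(\mathcal K_r^{\mathsf T}S\mathcal K_r)^{-1}\mathcal K_r^{\mathsf T}y,$$
read as zero for $r=0$. Clearing denominators shows that each test is determined by the signs of $2t+1$ polynomials in $\mathbf c$ of degree at most $Ct^2D$.

Any $s\ge D\ge2$ polynomials of degree at most $e_0$ in $D$ variables have at most $(50e_0s/D)^D$ sign patterns [15, Theorem 6.2.1]. If $x=(\ln N)/D\ge1$, it follows that
$$x\le\ln(Ct^3D\epsilon^{-2})+\ln x.$$
Since $\ln x\le x/2$, we obtain $\ln N\le CD(v+\ln t_*)\le C\Psi(u)$ in all cases.

Assign each parameter point to a nearest point of a maximal separated set. Refine these classes by a grid of cubes of side $\epsilon$. This gives at most $e^{C\Psi(u)}$ classes. Within a class, the residual matrices differ by at most $C\epsilon q^t\sqrt{\operatorname{tr}Q}$, and the matrices $S(\mathbf c)^{-1}$ differ by at most $C\epsilon$ in operator norm. The defect is the residual times $S(\mathbf c)^{-1}$, so defects within a class differ by at most $\delta/4$ when $C_0$ is large. The span of one defect from each class proves the upper bound in Eq. (4). ∎

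### 3. Proof of Proposition 1

(a) Use Eq. (B1) with $D=\lfloor C^{-1}\ln d\rfloor$, or the zero subspace if $D<2$. The stated initial guess minimizes $\|(K-K_k^\star)(S_k^\star)^{1/2}\|_F$ over the subspace. This minimum is at most $Cd^{-1/C}\sqrt{\operatorname{tr}Q}$, and $t$ iterations reduce it by the factor $2q^t$.

(b) The defect is $-K_k^\star p_t(S_k^\star)$ for a fixed polynomial with $\max_{I_t}|p_t|\le Cq^t$. Replace $K_k^\star$ and $S_k^\star$ by their surrogates, with $D=\lceil C(u+\ln t_*)\rceil$. By Eq. (A6), the error is at most $Ct^3q^t\rho^{2D}\sqrt{\operatorname{tr}Q}\le\delta$. The resulting $D$ polynomials have degree at most $CtD$ in at most $D$ variables. They have at most $D(Ct)^D$ coefficients in total, and these span the required subspace. ∎

## APPENDIX C: CONSTRUCTION OF THE OBSTRUCTING MODEL

Choose a small constant $\varepsilon>0$ and then a large $u_0$. The constants $C$ in this appendix do not depend on $\varepsilon$. A *word* is a finite list of schedule values. It *ends at step $k$* if its last entry is $c_{k-1}$.

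### 1. Staged models

Put $r=\rho/2$. A *staged model* has state blocks
$$x_k^{(1)}=w^{(1)}_{k-1},\qquad x_k^{(j)}=r\,x_{k-1}^{(j-1)}+w^{(j)}_{k-1}.$$
The noises are independent, with covariances $c_{k-1}Q_j$. Each stage either measures some coordinates of its own block, with its own independent noise, or measures nothing.

The chains $x^{(1)}_{k+1},x^{(2)}_{k+2},\dots$ for different $k$ are independent. The reference covariances are therefore block diagonal. After a word with one entry per stage, the last block is that of a single filter run through the stages with those noise factors.

Here $\|F\|_2\le r$ and $\|\widetilde P_k^\star\|_2\le\frac43\|Q\|_2$. If $\|Q\|_2\le3/4$ and $R\succeq I$, then $\|K_k^\star\|_2\le1$ and $\|\Phi_k^\star\|_2\le2r=\rho$. Such a model is regular as soon as $S_k^\star\preceq\kappa I$ for all schedules and steps. Direct sums of regular models are regular.

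### 2. A block for depth zero

Let $D=\lfloor\varepsilon t_*\rfloor$ and $\sigma=\min\{1,\kappa-1\}/3$. For each $a'\in\{\pm1\}^D$, take a staged model with $2D+1$ blocks in $\mathbb R^{D+1}$, whose basis is $e_0,\dots,e_D$. For $1\le i\le D$, set
$$
\begin{aligned}
Q_{2i-1}&=\sigma(e_{i-1}+e_i)(e_{i-1}+e_i)^{\mathsf T},\\
Q_{2i}&=\sigma r^2(\bar c-\theta a_i')(e_{i-1}-e_i)(e_{i-1}-e_i)^{\mathsf T},
\end{aligned}
$$
and let $Q_{2D+1}=0$. Stage $2i$ measures coordinate $i-1$ for $2\le i\le D$. The last stage measures coordinate $D$. All measurement variances are one. Since $\|Q\|_2\le2\sigma$, the model is regular.

For $a\in\{\pm1\}^D$, use the word with factor $\bar c+\theta a_i$ at stage $2i-1$ and factor $1$ at the other stages. Just before any measurement at stage $2i$, coordinates $i-1$ and $i$ have covariance $\sigma r^2\theta(a_i+a_i')$. For $i\ge2$, coordinates $0$ and $i$ are uncorrelated at that moment. The covariance $v_i$ of coordinates $0$ and $i$ after stage $2i$ therefore satisfies
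$$v_1=\sigma r^2\theta(a_1+a_1'),\qquad v_i=-\frac{\sigma r^6\theta(a_i+a_i')}{s_i}\,v_{i-1},$$
where $s_i\in[1,\kappa]$ is an innovation variance.

The final gain entry for coordinate $0$ is $r^2v_D$ divided by a number in $[1,\kappa]$. It vanishes unless $a=a'$, in which case its modulus is at least $e^{-CD}$.

Take the direct sum over $a'$. Its process covariance has trace between $1$ and $e^{CD}$ for small $\eta$. Selecting and rescaling these $2^D$ gain entries defines a linear map $\mathcal L_0$ with $\|\mathcal L_0\|\le e^{CD}$. At the end of word $a$, it sends $A^\star_{k,0}$ to the coordinate unit vector indexed by $a$.

### 3. A block for each positive depth

**Lemma 4 (Encoding orthogonal vectors in CG defects).** *For $1\le t\le t_*-u_0$, there are a regular model with $\operatorname{tr}Q\le e^{-\varepsilon u}$, a set $J$ of rows, at least $e^{\varepsilon^2\Psi(u)/2}$ words indexed by $a$, orthogonal vectors $\chi_a$ with $2/3\le\|\chi_a\|^2\le1$, and a linear map $\mathcal L$ with $\|\mathcal L\|\le1/(20\eta)$, such that whenever word $a$ ends at step $k$,*
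$$\|\mathcal L[A^\star_{k,t}]_J-\chi_a\|\le\tfrac15,\qquad q^t\|[Y_k^\star]_J\|_F\le\eta^{1-\varepsilon_0/2}.$$

*Proof.* Put
$$\Lambda=\sqrt{ut_*},\qquad\gamma=\varepsilon u/t_*,\qquad\kappa'=\kappa-3\gamma,\qquad\nu=\min\{t,\lceil t_*^{2/5}\rceil\}.$$
Note that $\max\{u,\sqrt{t_*}\}\le\Lambda\le t_*$.

*Step 1: the spectrum.* Take $\nu$ outlying eigenvalues $\lambda_i=\kappa-2\gamma+i\gamma/\nu$, $1\le i\le\nu$, and let $p_{\rm o}(\lambda)=\prod_{i\le\nu}(1-\lambda/\lambda_i)$. Let $\mu$ be the arcsine probability measure on $[1,\kappa']$.

Apply Gauss–Radau quadrature to $p_{\rm o}^2\,d\mu$, with fixed node $1$ and $N=t+1-\nu$ free nodes. This rule has positive weights and is exact through degree $2N$. It underestimates the integral of any function whose derivative of order $2N+1$ is nonnegative [16]. Call the free nodes $\lambda_{\nu+1},\dots,\lambda_{t+1}\in(1,\kappa')$ and their weights $\mathsf w_i$. Define a bulk vector $\xi^{\rm b}\in\mathbb R^{t+1}$, zero for $i\le\nu$, by
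$$(\xi_i^{\rm b})^2=\mathsf w_i(\lambda_i-1)/p_{\rm o}(\lambda_i)^2\qquad(i>\nu).$$
All derivatives of $p_{\rm o}^{-2}$ are positive on $[1,\kappa']$. Therefore
$$\sum_{i>\nu}\frac{(\xi_i^{\rm b})^2}{\lambda_i-1}\le1,\qquad\|\xi^{\rm b}\|^2\le\kappa.\tag{C1}$$

Let $\bar S=\operatorname{diag}(\lambda_1,\dots,\lambda_{t+1})$. Let $h$ be the minimum of $\|p(\bar S)\xi^{\rm b}\|$ over multiples $p$ of $p_{\rm o}$ with $\deg p\le t$ and $p(0)=1$. For such $p$, exactness of the quadrature gives
$$\|p(\bar S)\xi^{\rm b}\|^2=\int(\lambda-1)p^2\,d\mu\ge\kappa^{-1}\int\big((1-\lambda)p\big)^2d\mu\ge C^{-1}(q')^{2t}.$$
Here $q'$ is the rate in Eq. (2) for $\kappa'$. The last inequality follows by expanding $(1-\lambda)p$ in Chebyshev polynomials, evaluating at $0$, and applying Cauchy–Schwarz. Since $q'\ge qe^{-C\gamma}$ and $\gamma t\le\varepsilon u$,
$$h\ge C^{-1}q^te^{-C\varepsilon u}.\tag{C2}$$

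*Step 2: CG detects a zero coordinate.* We use the explicit form of the next-to-last Krylov step; compare Ref. [17]. Let $\ell_i$ be the values at $0$ of the Lagrange basis polynomials of the $t+1$ nodes. Then $p(0)=\sum_i\ell_ip(\lambda_i)$ whenever $\deg p\le t$.

Consider $\xi$ that agrees with $\xi^{\rm b}$ for $i>\nu$, and define $\mathsf e(\bar S,\xi)$ as in Appendix A 1. If some $\xi_i=0$, then $\mathsf e(\bar S,\xi)=0$. Otherwise the vectors $p(\bar S)\xi$ with $p(0)=1$ form the hyperplane $\langle\zeta,\cdot\rangle=1$, where $\zeta_i=\ell_i/\xi_i$. Hence $\mathsf e(\bar S,\xi)=\zeta/\|\zeta\|^2$.

The part $\zeta^{\rm b}$ of $\zeta$ on the coordinates $i>\nu$ is fixed, and the same argument gives $\|\zeta^{\rm b}\|=1/h$. Define $\psi(\xi)=1-\langle\zeta^{\rm b},\mathsf e(\bar S,\xi)\rangle$. Then
$$\psi(\xi)=1\ \text{ if some }\xi_i=0,\qquad0\le\psi(\xi)\le\sum_{i\le\nu}\frac{h^2\ell_i^2}{\xi_i^2}\ \text{ otherwise}.\tag{C3}$$

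To bound $\ell_i$ for $i\le\nu$, let $\mathsf T$ be the Chebyshev polynomial of degree $t-\nu$ for $[1,\kappa']$, with maximum modulus one there. Apply the interpolation identity to
$$f(\lambda)=\lambda\,\mathsf T(\lambda)\prod_{j\le\nu,\ j\ne i}(\lambda_j-\lambda).$$
This polynomial has degree $t$ and vanishes at $0$ and at the other outliers. By Cauchy–Schwarz and Eq. (C1), $|\ell_if(\lambda_i)|\le h^{-1}\kappa^{\nu+1/2}$. Since $\lambda_i\ge\kappa'+\gamma$, there is a constant $C_2$ such that
$$|f(\lambda_i)|\ge\tfrac12(\gamma/\nu)^{\nu-1}e^{\sqrt\gamma\,(t-\nu)/C_2}.$$
Now $\sqrt\gamma\,t\ge\sqrt\varepsilon(\Lambda-u)$ and $\nu\ln(\kappa\nu/\gamma)=o(\sqrt{t_*})$. For large $u_0$, it follows that
$$h|\ell_i|\le w:=\exp\big(\varepsilon\Lambda-\sqrt\varepsilon(\Lambda-u)/C_2\big).\tag{C4}$$

*Step 3: the right-hand sides.* Let $D=\lfloor\varepsilon\Lambda\rfloor$. Choose an odd prime $M$ between $e^{\varepsilon u}t_*^{1/20}$ and twice that number, and let $\mathbb F$ be the set of integers of modulus less than $M/2$. The words will be indexed by $a=(1,a_1,\dots,a_D)\in\{1\}\times\mathbb F^D$. Their number is $M^D\ge e^{\varepsilon^2\Psi(u)/2}$.

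For an integer $b$, let $\chi(b)\in\{0,\pm1\}$ be the sign of its residue modulo $M$ in $\mathbb F$. Put
$$\chi_a=M^{-(D+1)/2}\big(\chi(\langle\omega,a\rangle)\big)_{\omega\in\mathbb F^{D+1}}.$$
Distinct indices $a$ are linearly independent modulo $M$. For uniform $\omega$, the residues of the corresponding inner products are therefore independent and uniform. So the $\chi_a$ are orthogonal, with squared norm $1-1/M$.

The integer $\langle\omega,a\rangle$ has mean zero and variance at most $(D+1)M^4/48$. Its modulus exceeds $L=\lceil2\sqrt{D+1}\,M^2\rceil$ with probability at most $1/192$.

Split $\{b:|b|\le L,\ \chi(b)=1\}$ into as few groups of size at most $\nu$ as possible, and add the negatives of these groups. This gives $G\le2L/\nu+2$ groups. List group $g$ as $b_{g,1},\dots,b_{g,\nu}$, with repetitions if necessary. Let $\mathsf s_g$ be the value of $\chi$ on it, so that $\sum_g\mathsf s_g=0$.

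We have $L\le Cu^{1/4}t_*^{7/20}e^{2\varepsilon u}$. Also, either $\nu\ge t_*^{2/5}$ or $t_*\le2u$. In both cases, for large $u_0$,
$$G\le e^{3\varepsilon u},\qquad D,\ \nu,\ M,\ L,\ \gamma^{-1},\ r^{-4D}\le e^{C\varepsilon\Lambda}.\tag{C5}$$

Set $\alpha=w\sqrt{10G\nu}$ and $s=20\eta\sqrt{\kappa G}/h$. By Eqs. (C2) and (C5),
$$s\le q^ue^{C\varepsilon u}.\tag{C6}$$
Let $\xi_{\omega,g}(a)$ agree with $\xi^{\rm b}$ for $i>\nu$ and have the entries $\alpha(\langle\omega,a\rangle-b_{g,i})$ for $i\le\nu$. Let $Y(a)$ be the matrix whose row $(\omega,g)$ is
$$sM^{-(D+1)/2}\,\bar S^{1/2}\xi_{\omega,g}(a).$$
Equations (C4)–(C6) give $q^t\|Y(a)\|_F\le\eta e^{C\varepsilon t_*}\le\eta^{1-\varepsilon_0/2}$.

For a matrix $A$ with rows $A_{\omega,g}$, define
$$(\mathcal LA)_\omega=s^{-1}\sum_g\mathsf s_g\,\langle\zeta^{\rm b},\bar S^{1/2}A_{\omega,g}\rangle.$$
Then $\|\mathcal L\|\le\sqrt{\kappa G}/(sh)=1/(20\eta)$. Since $\sum_g\mathsf s_g=0$,
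$$\big(\mathcal LA_t(\bar S,Y(a))\big)_\omega=M^{-(D+1)/2}\sum_g\mathsf s_g\,\psi(\xi_{\omega,g}(a)).$$

By Eqs. (C3) and (C4), $\psi=1$ for a group that contains $\langle\omega,a\rangle$. For every other group, $0\le\psi\le1/(10G)$. The sum is therefore within $1/10$ of $\chi(\langle\omega,a\rangle)$ if $|\langle\omega,a\rangle|\le L$, and within $1/10$ of zero otherwise. Consequently,
$$\|\mathcal LA_t(\bar S,Y(a))-\chi_a\|\le\tfrac1{10}+192^{-1/2}<\tfrac15.$$

*Step 4: realization by a Kalman model.* Let $\Pi$ project onto the first $\nu$ coordinates, and put $y=\bar S^{1/2}\xi^{\rm b}$. Let $\mathbf f$ be the vector indexed by $(\omega,g)$ with all entries $M^{-(D+1)/2}$, so that $\|\mathbf f\|^2=G$. Then
$$Y(a)=s\,\mathbf fy^{\mathsf T}+Z_0+\sum_{l=1}^Da_lZ_l,\qquad Z_l=Z_l\Pi.$$
By Eqs. (C4)–(C6), for small $\varepsilon$ and $0\le l\le D$,
$$\frac M\theta\|Z_l\|_F\le sw\,e^{C\varepsilon\Lambda}\le e^{C\varepsilon\Lambda-\sqrt\varepsilon\Lambda/C_2}\le\beta_0:=e^{-\sqrt\varepsilon\Lambda/(2C_2)}.$$
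Because $\sqrt\varepsilon\gg\varepsilon$, the factor $\beta_0$ dominates every factor $e^{C\varepsilon\Lambda}$ below.

For $Z=Z\Pi$, the matrix
$$\Sigma(Z)=\begin{pmatrix}ZZ^{\mathsf T}/\beta_0&Z\\Z^{\mathsf T}&\beta_0\Pi\end{pmatrix}$$
is positive semidefinite. Its trace is at most $\beta_0(1+\nu)$ if $\|Z\|_F\le\beta_0$. For $1\le l\le D$, put
$$\Sigma_0=\Sigma(Z_0)+s\binom{\mathbf f}{y}\binom{\mathbf f}{y}^{\mathsf T},\qquad\Sigma_l=\Sigma(MZ_l/\theta),\qquad\Sigma_{D+l}=\Sigma(-MZ_l/\theta).$$

Take a staged model with $2D+1$ stages and $Q_{2D+1-l}=r^{-2l}\Sigma_l$ for $0\le l\le2D$. Only the last stage is measured. It measures its last $t+1$ coordinates, with noise covariance
$$R=\bar S-s\,yy^{\mathsf T}-\beta_0(1+2D\bar c)\Pi.$$
Let $J$ be the remaining coordinates of that stage. No earlier stage is measured, so the prediction covariance of the last block is exactly $\sum_lc_{k-1-l}\Sigma_l$, with terms of negative time index omitted.

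The word for $a$ is
$$c_{k-1}=1,\qquad c_{k-1-l}=\bar c+\frac{\theta a_l}{2M},\qquad c_{k-1-D-l}=\bar c-\frac{\theta a_l}{2M}\qquad(1\le l\le D).$$
Substitution gives $S_k^\star=\bar S$ and $[Y_k^\star]_J=Y(a)$.

It remains to check regularity.

- The trace satisfies $\operatorname{tr}Q\le s(G+\kappa^2)+(2D+1)r^{-4D}\beta_0(1+\nu)\le e^{-\varepsilon u}$. In particular, $\|Q\|_2\le3/4$.
- On the bulk coordinates, $R\succeq I$ is equivalent to $s\sum_{i>\nu}y_i^2/(\lambda_i-1)\le1$. This follows from Eq. (C1) and $s\kappa\le1$.
- On the outlying coordinates, $R\succeq I$ follows from $(1+2D)\beta_0\le\gamma$.
- For every schedule, $S_k^\star\preceq\bar S+2D\theta\beta_0\Pi\preceq\kappa I$. ∎

### 4. Proof of Theorem 2

Let $\tau$ be the trace of the process covariance of the depth-zero block, rounded up. Form the direct sum of that block and $\tau$ copies of each block from Lemma 4. Since $\sum_{u\ge u_0}e^{-\varepsilon u}\le1$, the resulting regular model satisfies
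$$\tau/2\le\operatorname{tr}Q\le2\tau\le e^{C\varepsilon t_*}\le1/\eta.$$
Concatenate all the words into one schedule. Let $\mathcal T_t$ be the steps at which the words for depth $t$ end. These sets have the stated sizes.

In the reference recursion, each right-hand side is supported in one block, so CG acts on it as in that block alone. For $t\ge1$, let $J$ now collect the designated rows of all $\tau$ copies. Let $\mathcal L_t$ be the average of $\mathcal L$ over the copies. Then
$$\|\mathcal L_t\|\le\frac1{20\eta\sqrt\tau},\qquad q^t\|[Y_k^\star]_J\|_F\le\sqrt\tau\,\eta^{1-\varepsilon_0/2}\le\eta^{-\varepsilon_0}\delta\quad(k\in\mathcal T_t).$$
For $t=0$, use $\mathcal L_0$ and let the $\chi_a$ be the coordinate unit vectors. In both cases Lemma 3 applies, and $\frac32\delta\|\mathcal L_t\|\le\frac15$ for small $\varepsilon$ and $\eta$.

Suppose that word $a$ ends at $k\in\mathcal T_t$ and that $\operatorname{dist}(A_{k,t},\mathcal V)\le\delta$. By Lemma 3, the relevant rows of $A^\star_{k,t}$ are within $\frac32\delta$ of those of an element of $\mathcal V$. Hence $\operatorname{dist}(\chi_a,\mathcal L_t\mathcal V)\le2/5$. The projection of $\chi_a$ onto $\mathcal L_t\mathcal V$ then has squared norm at least $\frac23-\frac4{25}>\frac12$.

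The $\chi_a$ are orthogonal and have norm at most one. By Bessel's inequality, the squared norms of their projections sum to at most $\dim\mathcal V$. There are therefore at most $2\dim\mathcal V$ such steps. ∎

## REFERENCES

[1] Y. Ji, D. Willsch, O. Şensebat, *et al.*, Repairability of inexact solvers in recursive state estimation with machine learning, arXiv:2609.28425 (2026).

[2] J. M. Bardsley, A. Parker, A. Solonen, and M. Howard, Krylov space approximate Kalman filtering, Numer. Linear Algebra Appl. **20**, 171 (2013).

[3] M. Pförtner, J. Wenger, J. Cockayne, and P. Hennig, Computation-aware Kalman filtering and smoothing, Proc. Mach. Learn. Res. **258**, 2071 (2025).

[4] A. Kaneda *et al.*, A deep conjugate direction method for iteratively solving linear systems, in *Proceedings of the 40th International Conference on Machine Learning* (2023).

[5] P. F. Fischer, Projection techniques for iterative solution of $Ax=b$ with successive right-hand sides, Comput. Methods Appl. Mech. Eng. **163**, 193 (1998).

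[6] A. Cohen and R. DeVore, Approximation of high-dimensional parametric PDEs, Acta Numer. **24**, 1 (2015).

[7] M. Bachmayr and A. Cohen, Kolmogorov widths and low-rank approximations of parametric elliptic PDEs, arXiv:1502.03117.

[8] Y. Li, L. T. Zikatanov, and C. Zuo, Reduced Krylov basis methods for parametric partial differential equations, arXiv:2405.07139.

[9] V. Simoncini and Y. Hao, Analysis of the truncated conjugate gradient method for linear matrix equations, SIAM J. Matrix Anal. Appl. **44**, 359 (2023).

[10] E. Carson, J. Liesen, and Z. Strakoš, Towards understanding CG and GMRES through examples, arXiv:2211.00953.

[11] X. Ding and T. Trogdon, A Riemann–Hilbert approach to the perturbation theory for orthogonal polynomials: Applications to numerical linear algebra and random matrix theory, arXiv:2112.12354.

[12] B. Simon, *Orthogonal Polynomials on the Unit Circle, Part 1* (American Mathematical Society, 2005), Chaps. 1 and 2.

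[13] G. Szegő, *Orthogonal Polynomials*, 4th ed. (American Mathematical Society, 1975), Sec. 11.5.

[14] R. M. Dudley, Central limit theorems for empirical measures, Ann. Probab. **6**, 899 (1978).

[15] J. Matoušek, *Lectures on Discrete Geometry* (Springer, 2002).

[16] W. Gautschi, *Orthogonal Polynomials: Computation and Approximation* (Oxford University Press, 2004).

[17] J. Liesen and P. Tichý, The worst-case GMRES for normal matrices, BIT Numer. Math. **44**, 79 (2004).
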